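# On the limits of orthogonal series estimates in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well an orthogonal series estimate can do if its basis is chosen optimally for the design and for the class of regression functions, but without using the responses. Performance is measured by the ideal risk of Donoho and Johnstone. For shallow ReLU$^k$ networks of bounded total weight on $[0,1]^d$, $d\ge2$, the best rate which can be guaranteed for all designs is, up to logarithmic factors, $n^{-\alpha}$ with
$$\alpha=\min\Big\{\frac{2k+2}{2k+2+d},\frac{2k+1}{2k+d}\Big\}.$$
The lower bound holds for all orthonormal bases and tight frames, for one fixed design whose density is continuous and arbitrarily close to the uniform one. On a periodic version of Barron's class, the best ideal risk is at most $n^{-1/2}$ for the uniform design, but is $n^{-2/(2+d)}$, up to logarithmic factors, for the perturbed design.

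We also prove a limitation for every uniformly bounded class. If every design admits a basis with ideal risk at most $\varepsilon$ at sample size $n$, then for every design a truncated kernel estimate, whose kernel depends on the design distribution, has error $O(\varepsilon)$ at sample size $O(n\varepsilon^{-3}\log^4(n/\varepsilon))$. The constants depend neither on the dimension nor, apart from its bound, on the class.

*AMS classification:* Primary 62G08; secondary 41A46, 42C15.

*Key words and phrases:* curse of dimensionality, hard thresholding, ideal risk, neural networks, orthogonal series estimates, rate of convergence.

## 1 Introduction

**1.1 Nonparametric regression.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. We want to recover $m(x)=\mathbf E\{Y|X=x\}$ from the first $n$ pairs. The distribution $\mu$ of $X$ is called the design measure, and $\mu_n$ is the empirical distribution of $X_1,\ldots,X_n$. Errors are measured by squared distances in $L_2(\mu)$ or in $L_2(\mu_n)$.

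**1.2 Orthonormal series estimates.** Let $\nu$ be $\mu$ or $\mu_n$, and let $\Phi=\{f_j\}$ be an orthonormal basis of $L_2(\nu)$. A series estimate has the form
$$m_n=\sum_{j\in J}\hat a_jf_j,\qquad \hat a_j=\frac1n\sum_{i=1}^nY_if_j(X_i).\tag{1}$$
Hard thresholding takes $J=\{j:|\hat a_j|>\delta\}$. The usual benchmark for such estimates is the *ideal risk*
$$R_n(m,\Phi,\nu)=\sum_j\min\Big\{\langle m,f_j\rangle_\nu^2,\ \frac{\|f_j\|_\nu^2}{n}\Big\}\tag{2}$$
of Donoho and Johnstone (1994). If $\nu=\mu$ and $\mathbf{Var}\{Y|X\}\ge1$, then $\hat a_j$ is unbiased with variance at least $1/n$. So (2) is a lower bound on the expected error for every deterministic $J$, even one chosen with knowledge of $m$. If $\nu=\mu_n$ and the noise is standard normal, then up to a constant (2) is a lower bound for every data-dependent $J$, and hard thresholding nearly attains it (see the proof of Corollary 1).

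We also allow redundant systems. A finite or countable family $\Phi$ is a *frame with bound $\kappa$* if
$$\|g\|_\nu^2\le\sum_j\langle g,f_j\rangle_\nu^2\le\kappa\|g\|_\nu^2\qquad(g\in L_2(\nu)),$$
and it is *tight* if $\kappa=1$. For a frame, (2) is the ideal risk in the coefficient domain.

Kohler (2008) constructed a multivariate Haar system in $L_2(\mu_n)$ and obtained rates of convergence for arbitrary bounded designs. In his simulations the estimate fell behind neural networks as the dimension grew. This might be a defect of the Haar system alone, since for the uniform design other bases do give dimension-free rates. The question of this paper is whether a better design-adapted basis can do the same for general designs.

**1.3 Description of the main results.** Let $d\ge2$, $k\in\mathbb N_0$ and $\sigma_k(s)=s^kI_{\{s>0\}}$. Let $\mathcal N_k$ be the class of all functions
$$m(x)=\int\sigma_k(\omega\cdot x-t)\,\gamma(d\omega,dt)\qquad(x\in[0,1]^d),\tag{3}$$
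where $\gamma$ is a signed measure of total variation at most one on $\{\|\omega\|=1,\ |t|\le2\sqrt d\}$. These are networks with one hidden layer, arbitrary width and bounded total weight. We also consider a periodic version $\mathcal B$ of the class of Barron (1993). It consists of all real functions
$$m(x)=\sum_{l\in\mathbb Z^d}c_le^{2\pi\mathrm i\,l\cdot x}\quad\text{with}\quad\sum_l(1+\|l\|)|c_l|\le1.$$

Theorems 1 and 2 determine, up to logarithmic factors, the best ideal risk on $\mathcal N_k$ which can be guaranteed for all designs. Its exponent tends to zero like $1/d$. The bad design in Theorem 2 is very regular. It does not depend on $n$, it may be known to the statistician, and its density is continuous and as close to one as we like. For this design no basis is essentially better on $\mathcal B$ than the Haar system (Corollary 2). The curse of dimensionality persists for densities with any fixed number of derivatives.

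Theorem 3 concerns arbitrary bounded classes. If bases or frames with a fixed bound achieve ideal risk $\varepsilon$ for *all* designs, then a recursive kernel estimate with a suitable kernel achieves error $O(\varepsilon)$. The sample size grows only by a factor $\varepsilon^{-3}$ and by logarithms.

**1.4 Discussion of related results.** Design-adapted orthonormal systems were studied by Girardi and Sweldens (1997), Delouille, Franke and von Sachs (2001) and Kohler (2003, 2008). For Lebesgue measure, Candès (1999) and Donoho (2000) constructed frames and orthonormal bases adapted to ridge functions.

On classes like those above, network estimates achieve the rate $n^{-1/2}$ up to logarithms without assumptions on the design (Barron (1994), Barron et al. (2008)). For ReLU networks on a ball, Parhi and Nowak (2023) obtained the minimax exponent $(d+3)/(2d+3)$ and showed that linear estimates cannot exceed $3/(d+3)$. Our exponent $\min\{4/(d+4),3/(d+2)\}$ lies strictly between the two.

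Three kinds of lower bounds are related to Theorem 2. Barron (1993) and Siegel and Xu (2024) bound the error of approximation by a fixed subspace, which does not cover selection from a complete basis. Bounds for all bases based on embedded hypercubes, as in Donoho (1993), apply to every estimate and so cannot separate series estimates from networks. The closest result is due to Schmidt-Hieber (2020). He showed that (2) suffers from the curse of dimensionality on ridge functions for standard tensor product wavelets and the uniform design. Theorem 2 applies to all bases at once. I am not aware of an earlier result of this kind for these classes, or of an analogue of Theorem 3.

Several tools come from earlier work. Section 2 combines the multiwavelets of Alpert (1993), in the weighted form of Rahm, Sawyer and Wick (2021), with the matchings of Chazelle and Welzl (1989). Partitions with small diameters and few crossings were applied to ridge functions by Matoušek (1996) and Siegel (2023). Lemma 2 is a version of the restricted isometry estimate of Rudelson and Vershynin (2008). Blekherman et al. (2022) used restricted isometries in a related way to bound sparse approximations of the positive semidefinite cone. The second family in Lemma 3 follows Candès (1999) and Siegel and Xu (2024). The duality step in Theorem 3 is of the kind used for margin complexity (Linial and Shraibman (2009); see also Kamath, Montasser and Srebro (2020)). The recursion is a stochastic gradient version of the method of Kakade et al. (2011).

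**1.5 Notation.** We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$. For vectors, $\|z\|$ is the Euclidean norm and $\|z\|_1$ the $\ell_1$ norm. For matrices and operators, $\|\cdot\|$ is the operator norm. Integrals without a measure are Lebesgue integrals, over $[0,1]^d$ unless indicated otherwise. Positive constants $c,c'$ may change from line to line. They depend at most on $d$, $k$ and the parameters $r,\eta$ of Theorem 2. In Lemma 2 and in Theorem 3 and its proof they are absolute.

**1.6 Outline.** Section 2 constructs the basis for the upper bound. Section 3 states the results, and Section 4 contains the proofs.

## 2 An orthonormal system adapted to half-spaces

Let $\nu$ be any probability measure on $[0,1]^d$, $d\ge2$, and let $n\ge4$. We construct increasingly coarse partitions $\Pi_0,\ldots,\Pi_I$. Every cell $A$ carries a marked point $x_A$. Cells of measure zero are ignored, and $K_i=|\Pi_i|$. We use two known facts.

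**(F1)** For every class of measurable sets of finite VC dimension and every $\varepsilon>0$ there is a finite measurable partition with the following property. For each set $H$ of the class, the cells $A$ with $\nu(A\cap H)>0$ and $\nu(A\setminus H)>0$ have total measure at most $\varepsilon$ (Adams and Nobel (2012)).

**(F2)** There is $c_1=c_1(d)$ such that any even number $K$ of points in $\mathbb R^d$, repetitions allowed, can be divided into pairs so that every open half-space separates at most $c_1K^{1-1/d}$ pairs (Chazelle and Welzl (1989); see Theorem 5.17 in Matoušek (1999)).

Apply (F1) to the open half-spaces with $\varepsilon=1/n$, and refine the partition until all diameters are at most $1/n$. This gives $\Pi_0$. Let $x_A$ be the barycenter of $A$ with respect to $\nu$. If almost all of $A$ lies in a half-space, open or closed, then so does $x_A$. For $\nu=\mu_n$ we simply take the distinct design points as cells.

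Suppose that $K_i\ge4$. More than half of the cells of $\Pi_i$ have measure at most $2/K_i$. Omit one of these if their number is odd, and pair their marked points by (F2). This gives at least $K_i/8$ pairs. Integrating the bound in (F2) over axis-parallel half-spaces shows that the lengths of the pairs sum to at most $dc_1K_i^{1-1/d}$. Hence each of the $\lceil K_i/16\rceil$ shortest pairs has length at most $16dc_1K_i^{-1/d}$. We obtain $\Pi_{i+1}$ by merging the two cells of each of these pairs. The union inherits one of the two marked points. We stop when $K_I\le3$.

Since $K_{i+1}\le\frac{15}{16}K_i$, summing a geometric series gives
$$\|x-x_A\|\le\frac1n+cK_i^{-1/d}\qquad(x\in A\in\Pi_i).\tag{4}$$

Let $V_i\subseteq L_2(\nu)$ consist of the functions which are polynomials of degree at most $k$ on each cell of $\Pi_i$. Then $V_I\subseteq\dots\subseteq V_0$ and $\dim V_i\le DK_i$, where $D=\binom{k+d}{d}$. On each cell of $\Pi_I$ choose an orthonormal basis of the polynomials. For each merged pair $A,A'$ choose an orthonormal basis of the functions which are polynomial on $A$ and on $A'$, vanish elsewhere, and are orthogonal to all polynomials of degree at most $k$. This adds at most $D$ functions per pair. Together these functions form an orthonormal basis of $V_0$ which contains a basis of every $V_i$. We complete it to an orthonormal basis $\Phi^*=\{f_j\}$ of $L_2(\nu)$.

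Let $i_0$ be the first index with $K_{i_0}\le n$. Then $I-i_0\le c\log n$.

**Lemma 1** *Every $m\in\mathcal N_k$ can be written as $m=u+\sum_{i=i_0}^Iu_i$, where $\|u\|_\nu^2\le c\,(n^{-1}+n^{-(2k+1)/d})$, $u_i\in V_i$ and*
$$\|u_i\|_\nu^2\le cK_i^{-(2k+1)/d},\qquad\sum_j|\langle u_i,f_j\rangle_\nu|\le c\sqrt{\log n}\;K_i^{1/2-(k+1)/d}.$$

The proof is in Section 4.

## 3 Rate of convergence

For $k,r\in\mathbb N_0$ set
$$\alpha(k,r)=\min\Big\{\frac{2k+2+2r}{2k+2+d},\ \frac{2k+1+2r}{2k+d}\Big\}.$$
For $r=0$ the first term is the minimum exactly when $d\le2k+2$.

**Theorem 1** *Let $d\ge2$, $k\in\mathbb N_0$ and $n\ge4$. For every probability measure $\nu$ on $[0,1]^d$,*
$$\sup_{m\in\mathcal N_k}R_n(m,\Phi^*,\nu)\le c\,(\log n)^3\,n^{-\alpha(k,0)},$$
*where $c$ depends only on $d$ and $k$.*

The case $r=0$ of the next theorem shows that this exponent cannot be improved.

**Theorem 2** *Let $d\ge2$ and $\eta>0$, and let $r$ be an integer with $0\le r<d/2$. There is a distribution $\mu$ on $[0,1]^d$ with an $r$ times continuously differentiable density $p$ such that all partial derivatives of $p-1$ of orders $0,\ldots,r$ are bounded by $\eta$, and such that the following holds for every $k\in\mathbb N_0$ and all sufficiently large $n$.*

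*a) Every tight frame $\Phi$ of $L_2(\mu)$ satisfies*
$$\sup_{m\in\mathcal N_k}R_n(m,\Phi,\mu)\ge c\,(\log n)^{-9}\,n^{-\alpha(k,r)}.$$

*b) Every tight frame $\Phi_n$ of $L_2(\mu_n)$ which is a measurable function of $X_1,\ldots,X_n$ satisfies*
$$\sup_{m\in\mathcal N_k}\mathbf ER_n(m,\Phi_n,\mu_n)\ge c\,(\log n)^{-9}\,n^{-\alpha(k,r)}.$$

*c) Both statements remain true with $\mathcal B$ in place of $\mathcal N_k$ and $(2+2r)/(2+d)$ in place of $\alpha(k,r)$.*

The frames may depend on $n$, on $\mu$ and on the class. For actual estimates we obtain the following.

**Corollary 1** *Let $d\ge2$, and let $Y-m(X)$ be standard normal and independent of $X$. Consider all estimates (1) for which $\{f_j\}$ is an orthonormal system in $L_2(\mu_n)$ depending only on $X_1,\ldots,X_n$, while $J$ may depend on all the data. Then for large $n$*
$$c'(\log n)^{-9}n^{-\alpha(k,0)}\le\inf_{m_n}\,\sup_\mu\,\sup_{m\in\mathcal N_k}\mathbf E\|m_n-m\|_{\mu_n}^2\le c\,(\log n)^4n^{-\alpha(k,0)},$$
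*where $\mu$ ranges over all distributions on $[0,1]^d$. The upper bound is attained by hard thresholding in $\Phi^*$.*

**Proof.** Complete the system to a basis $\Phi_n$. Given the design, $\hat a_j=a_j+Z_j/\sqrt n$, where $a_j=\langle m,f_j\rangle_{\mu_n}$ and the $Z_j$ are independent and standard normal. Whatever $J$ is, the error is at least $\sum_j\min\{a_j^2,Z_j^2/n\}$. Its conditional expectation is at least $\mathbf P\{|Z_1|\ge1\}R_n(m,\Phi_n,\mu_n)$, so Theorem 2 b) gives the lower bound. By Theorem 4 of Donoho and Johnstone (1994), hard thresholding of at most $n$ such coefficients at $\delta=\sqrt{2\log(n)/n}$ has risk at most $c\log(n)(1/n+R_n)$. Now apply Theorem 1. □

**Corollary 2** *Let $d\ge2$ and set $R_n^*(\nu)=\inf_\Phi\sup_{m\in\mathcal B}R_n(m,\Phi,\nu)$, where $\Phi$ ranges over the orthonormal bases of $L_2(\nu)$. For the uniform distribution, $R_n^*\le n^{-1/2}$. For the distribution $\mu$ of Theorem 2 with $r=0$, and for large $n$,*
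$$c'(\log n)^{-9}n^{-2/(2+d)}\le R_n^*(\mu)\le c\,n^{-2/(2+d)}.$$
*The upper bound is attained by the Haar system of $L_2(\mu)$.*

**Proof.** In the real trigonometric basis the coefficients of $m\in\mathcal B$ have $\ell_1$ norm at most one, and $\min\{a^2,1/n\}\le|a|/\sqrt n$. The lower bound is Theorem 2 c). Functions in $\mathcal B$ are Lipschitz continuous with constant $2\pi$, and the first $2^{id}$ Haar functions span the step functions on the cubes of side $2^{-i}$. So their ideal risk is at most $2^{id}/n+c4^{-i}$ for every $i$. □

We now turn to arbitrary classes. Let $Ts=\max\{-1,\min\{1,s\}\}$, and let
$$\rho(s)=\max_{|w|\le1}\{ws-w^2/2\}=\int_0^{|s|}\min\{v,1\}\,dv$$
be the Huber function. For a measurable map $\Psi:\mathbb R^d\to\ell_2$ put $G(x,y)=\langle\Psi(x),\Psi(y)\rangle$. The recursive kernel estimate based on $n'$ observations is
$$h_0=0,\qquad h_i=h_{i-1}+\big(Y_i-Th_{i-1}(X_i)\big)G(X_i,\cdot),\qquad\bar m_{n'}=\frac1{n'}\sum_{i=0}^{n'-1}Th_i.\tag{5}$$

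**Theorem 3** *Let $\mathcal F$ be any class of measurable functions $m:\mathbb R^d\to[-1,1]$, and let $n\ge2$, $\kappa\ge1$ and $0<\varepsilon\le1$. Assume that for every finitely supported probability measure $\nu$ there is a frame $\Phi$ of $L_2(\nu)$ with bound $\kappa$ such that*
$$\sup_{m\in\mathcal F}R_n(m,\Phi,\nu)\le\varepsilon.$$
*Set $n^*=c\,\kappa^2n\,\varepsilon^{-3}\log^4(\kappa n/\varepsilon)$, where $c$ is a sufficiently large absolute constant. Then for every distribution $\mu$ on $\mathbb R^d$ there is a map $\Psi$ with $\int\|\Psi\|^2d\mu\le\varepsilon$ and the following properties.*

*a) For every $m\in\mathcal F$ there is $\vartheta\in\ell_2$ with*
$$2\int\rho\big(m-\langle\vartheta,\Psi\rangle\big)\,d\mu+\frac{\|\vartheta\|^2}{n^*}\le4\varepsilon.$$

*b) If $m\in\mathcal F$, $\mathbf{Var}\{Y|X\}\le\sigma^2$ and $n'\ge n^*$, then*
$$\mathbf E\int|\bar m_{n'}(x)-m(x)|^2\mu(dx)\le(12+\sigma^2)\,\varepsilon.$$

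**Remark 1.** By Theorem 3, an ideal risk of order $n^{-\alpha}$ for all designs implies that kernel estimates achieve the rate $n^{-\alpha/(1+3\alpha)}$ up to logarithms. The kernel depends on $\mathcal F$ and $\mu$. I do not know whether the power $\varepsilon^{-3}$ can be lowered.

**Remark 2.** Theorem 3 also applies to discrete designs. Let $\mathcal F$ consist of the $2^d$ products of signs of coordinates, and let $\mu$ be uniform on $\{-1,1\}^d$. Then $\mathcal F$ is itself an orthonormal basis of $L_2(\mu)$, with ideal risk $1/n$. Suppose that a) holds with $\varepsilon=1/8$. Since $|s|\le\rho(s)+1/2$, we get $\langle\vartheta,\int m\Psi\,d\mu\rangle\ge1/4$ and $\|\vartheta\|^2\le n^*/2$. By Bessel's inequality $\sum_m\|\int m\Psi\,d\mu\|^2\le1/8$, so $n^*\ge2^d$. Hence ideal risk $1/8$ for all designs requires $\kappa^2n\log^4(8\kappa n)\ge c\,2^d$ with an absolute constant $c$.

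**Remark 3.** Let $p$ be the density of Theorem 2, with $\eta\le1/2$. If $p$ is known, we can keep the trigonometric basis and estimate its coefficients by $\frac1n\sum_iY_if_j(X_i)/p(X_i)$. For bounded noise variance, ideal selection then has error $O(n^{-1/2})$ on $\mathcal B$. So for $r=0$ and $d\ge3$, insisting on orthogonality with respect to the design costs a power of $n$. Theorem 3 shows that for general designs well-conditioned non-orthogonal systems are limited too.

**Remark 4.** Corollary 1 measures the error at the design points and makes no claim about extending the estimate to other points. For $r\ge1$, the exponent in Theorem 2 is not claimed to be sharp.

## 4 Proofs

### 4.1 Proof of Lemma 1

First let $g(x)=\sigma_k(\omega\cdot x-t)$ and $H=\{x:\omega\cdot x>t\}$. Define $g_i\in V_i$ by
$$g_i(x)=(\omega\cdot x-t)^kI_{\{x_A\in H\}}\qquad(x\in A\in\Pi_i).$$
By the choice of $\Pi_0$ we have $\|g-g_0\|_\nu^2\le c/n$.

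The difference $g_i-g_{i+1}$ is nonzero on $A\in\Pi_i$ only if $A$ belongs to a merged pair whose marked points are separated by $H$. There are at most $cK_i^{1-1/d}$ such cells, each of measure at most $2/K_i$. On them, (4) and the bound on the length of the pair give $|\omega\cdot x-t|\le1/n+cK_i^{-1/d}$.

For $i<i_0$ this yields $\|g_i-g_{i+1}\|_\nu\le cn^{-k/d}K_i^{-1/(2d)}$. Summing over these $i$ gives
$$\|g-g_{i_0}\|_\nu\le cn^{-1/2}+cn^{-(2k+1)/(2d)}.$$
For $i_0\le i<I$, the function $g_i-g_{i+1}$ is a sum of at most $cK_i^{1-1/d}$ disjointly supported pieces. Each piece is a polynomial on one cell $A\in\Pi_i$ and has norm at most $cK_i^{-1/2-k/d}$. It has at most $D(I-i+1)\le c\log n$ nonzero coefficients, because only basis functions of $V_i$ which belong to cells containing $A$ contribute. So the $\ell_1$ norm of its coefficients is at most $c\sqrt{\log n}\,K_i^{-1/2-k/d}$.

This proves the lemma for $g$, with $u=g-g_{i_0}$, $u_i=g_i-g_{i+1}$ and $u_I=g_I$. The bounds for $u_I$ hold because $K_I\le3$. For a general $m$, integrate this decomposition with respect to $\gamma$ and use Minkowski's inequality. □

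### 4.2 Proof of Theorem 1

Write $R(u)=R_n(u,\Phi^*,\nu)$. The map $R^{1/2}$ is subadditive, since it is the $\ell_2$ norm of the sequence $\min\{|\langle u,f_j\rangle_\nu|,n^{-1/2}\}$. By Lemma 1,
$$R(u_i)\le c\sqrt{\log n}\,\min\Big\{\frac{K_i}n,\ \frac{K_i^{1/2-(k+1)/d}}{\sqrt n},\ K_i^{-(2k+1)/d}\Big\}.$$
If $d\le2k+2$, use the first term for $K_i\le n^{d/(2k+2+d)}$ and the second otherwise. If $d>2k+2$, use the second term for $K_i\le n^{d/(2k+d)}$ and the third otherwise. In every case the minimum is at most $n^{-\alpha(k,0)}$. Also $R(u)\le\|u\|_\nu^2\le cn^{-\alpha(k,0)}$. Since there are at most $c\log n$ summands, the assertion follows. □

### 4.3 Proof of Theorem 2

We perturb the uniform density by random signs. This leaves a trace in the Gram matrix of a family of test functions, which can be detected by a matrix $W$. If the test functions were sparse in some tight frame, their Gram matrix would be close to a sum of matrices $zz^T$ with sparse vectors $z$. But $z^TWz$ is small for all sparse $z$ simultaneously. We need four lemmas.

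**Lemma 2** *Let $N\ge2$, let $w_1,\ldots,w_N\in[-1,1]^M$, and let $\xi_1,\ldots,\xi_N$ be independent uniform signs. Let $\Lambda$ be the smallest nonnegative number such that*
$$\Big|\sum_{i=1}^N\xi_i(z\cdot w_i)^2\Big|\le\Lambda\,\|z\|_1\Big(\sum_{i=1}^N(z\cdot w_i)^2\Big)^{1/2}\qquad(z\in\mathbb R^M).$$
*Then $\Lambda^2\le c\log^3(N)\log(2M)$ with probability at least $1-1/N$, and $\mathbf E\Lambda^2\le c\log^3(N)\log(2M)$.*

**Proof.** Let $\|z\|_1=1$ and $y=(z\cdot w_i)_{i\le N}$. Then $y$ is a convex combination of $2M$ fixed vectors in $[-1,1]^N$. We use Maurey's sampling argument. For $t\ge1$ draw $L_t=\lceil2\cdot4^t\log(4N)\rceil$ of these vectors independently, according to the weights. By Hoeffding's inequality, with positive probability their average is within $2^{-t}$ of $y$ in every coordinate. Take such an average and move each coordinate towards zero by $2^{-t}$, stopping at zero. The result $y^{(t)}$ lies in a fixed set of at most $(2M)^{L_t}$ vectors, and
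$$|y_i^{(t)}|\le|y_i|,\qquad|y_i^{(t)}-y_i|\le2^{1-t}.$$
These inequalities also hold for $y^{(0)}=0$.

Let $\Delta^{(t)}$ have the coordinates $(y_i^{(t)})^2-(y_i^{(t-1)})^2$. Then $\|\Delta^{(t)}\|\le12\cdot2^{-t}\|y\|$, and $\Delta^{(t)}$ takes at most $(2M)^{2L_t}$ values as $z$ varies. Put $t_0=\lceil\frac12\log_2N\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ we have for all $z$ and all $t\le t_0$
$$|\xi\cdot\Delta^{(t)}|\le\|\Delta^{(t)}\|\sqrt{2\log\big(2t_0N(2M)^{2L_t}\big)}\le c\,\|y\|\sqrt{\log(N)\log(2M)}.$$
Moreover $\sum_i|y_i^2-(y_i^{(t_0)})^2|\le4\cdot2^{-t_0}\|y\|_1\le4\|y\|$. Summing over $t$ proves the first claim. The second follows because always $\Lambda^2\le N$. □

In the rest of this subsection $q$ ranges over $2,4,8,\ldots$

**Lemma 3** *There is $C=C(d)\ge1$ with the following property. For every $q$ and each $a\in\{1,1/q\}$ there is a map $g=(g_1,\ldots,g_M):[0,1]^d\to[-1,1]^M$, with $q^d/C\le M\le Cq^d$, such that*
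$$\int\|g\|^2\ge\frac{aM}C,\qquad\int(z\cdot g)^2\le Ca\|z\|^2\quad(z\in\mathbb R^M),\tag{6}$$
$$\|g(x)\|^2\le CaM,\qquad\|g(x)-g(y)\|^2\le CaMq^2\|x-y\|^2.\tag{7}$$
*For $a=1$ we have $cq^{-k-1}g_l\in\mathcal N_k$ and $cq^{-1}g_l\in\mathcal B$. For $a=1/q$ we have $cq^{-k}g_l\in\mathcal N_k$. The maps $g$ do not depend on $k$.*

**Proof.** Let $\chi$ be a smooth function which equals one on $[-\sqrt d,\sqrt d]$ and vanishes outside $[-2\sqrt d,2\sqrt d]$. For smooth $\phi$, Taylor's formula gives
$$(\chi\phi)(s)=\frac1{k!}\int_{\mathbb R}(\chi\phi)^{(k+1)}(t)\,\sigma_k(s-t)\,dt.$$
So $\phi(\omega\cdot x)$ has a representation (3) with total variation at most
$$c\sum_{v=0}^{k+1}\int_{-2\sqrt d}^{2\sqrt d}|\phi^{(v)}(t)|\,dt.\tag{8}$$

For $a=1$ take the functions $\cos(2\pi l\cdot x)$ with $l\in\{1,\ldots,q\}^d$. They are orthogonal with squared norm $1/2$, and their gradients are at most $cq$. So (6) and (7) hold. The membership statements follow from (8) and the definition of $\mathcal B$.

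For $a=1/q$ let $\psi$ be the cosine transform of a smooth probability density supported in $[1,2]$. Then $\psi$ is a Schwartz function with $|\psi|\le\psi(0)=1$. Let $\Omega$ be a maximal set of unit vectors such that $\|\omega\pm\omega'\|\ge3/q$ for distinct $\omega,\omega'\in\Omega$. Its cardinality is of exact order $q^{d-1}$. With $x_0$ the center of the cube, take
$$g_{\omega,i}(x)=\psi\big(q\,\omega\cdot(x-x_0)-i\big)\qquad(\omega\in\Omega,\ i\in\mathbb Z,\ |i|\le q/8).$$
For these functions (8) is at most $cq^k$. Each of them exceeds $1/2$ on a subset of the cube of volume at least $c/q$, which gives the first part of (6). The sums $\sum_i|\psi(s-i)|$ and $\sum_i|\psi'(s-i)|$ are bounded in $s$, which gives (7).

For the second part of (6), fix a real Schwartz function $\chi_0$ on $\mathbb R^d$ which is at least one on the cube and whose Fourier transform is supported in the unit ball. Put $G_\omega=\sum_iz_{\omega,i}g_{\omega,i}$. The Fourier transform of $\chi_0G_\omega$ is supported within distance one of $\{v\omega:q\le|v|\le2q\}$. For different $\omega$ these sets are at distance at least three, so the functions $\chi_0G_\omega$ are orthogonal in $L_2(\mathbb R^d)$. The integrals of $\chi_0^2$ over hyperplanes are uniformly bounded. Therefore
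$$\int(z\cdot g)^2\le\sum_\omega\int_{\mathbb R^d}\chi_0^2G_\omega^2\le c\sum_\omega\int_{\mathbb R}\Big(\sum_iz_{\omega,i}\psi(qs-i)\Big)^2ds\le\frac cq\|z\|^2.\qquad\square$$

**Lemma 4** *There is a distribution $\mu$, with a density of the regularity stated in Theorem 2, such that the following holds for all sufficiently large $q$. For each of the two maps $g$ of Lemma 3 there is a symmetric $M\times M$ matrix $W$ with*
$$\|W\|\le ca,\qquad|z^TWz|\le c\,(\log q)^2\sqrt{\frac aM}\;\|z\|_1\|z\|\quad(z\in\mathbb R^M),\tag{9}$$
$$\int g^TWg\,d\mu\ge c'\,q^{-r}(\log q)^{-2}a^2M.\tag{10}$$

**Proof.** Let $L=\lceil2C\sqrt d\rceil$, and let $\mathcal Q_q$ be the partition of the cube into $N=(Lq)^d$ equal cubes. Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, with $0\le\varphi\le1$ and $\int\varphi\ge1/2$. Let $\varphi_Q$ be its rescaled copy on $Q$. With independent uniform signs $\xi_Q$ define
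$$\tilde p=1+\sum_q\eta_q\sum_{Q\in\mathcal Q_q}\xi_Q\varphi_Q,\qquad\eta_q=\eta_0\,q^{-r}(\log_2q)^{-2}.$$
The series converges uniformly together with its derivatives up to order $r$. Choose $\eta_0$ so small that $\sum_q\eta_q\le1/2$ and that $p=\tilde p/\int\tilde p$ satisfies the bounds in Theorem 2 for every choice of signs. Note that $p\le3$.

Fix $q$ and $g$, and set
$$w_Q=\frac{\int g\varphi_Q}{\int\varphi_Q}\in[-1,1]^M,\qquad W=\frac1N\sum_{Q\in\mathcal Q_q}\xi_Qw_Qw_Q^T.$$
Jensen's inequality and (6) give $N^{-1}\sum_Q(z\cdot w_Q)^2\le2Ca\|z\|^2$. This proves the first part of (9). Since $N$ and $M$ are of the same order, Lemma 2 shows that the second part holds with probability at least $1-1/N$.

By (7), $\|g(x)-w_Q\|^2\le CdaM/L^2\le aM/(4C)$ for $x\in Q$. Together with (6) this implies
$$\frac1N\sum_Q\|w_Q\|^2\ge\frac12\int\|g\|^2-\frac{aM}{4C}\ge\frac{aM}{4C}.\tag{11}$$
Put $F_Q=(w_Q\cdot g)^2$. By (6) and (7), $\int F_Q\le U:=C^2a^2M$. We have
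$$S:=\int(g^TWg)\,\tilde p=\frac1N\sum_{Q\in\mathcal Q_q}\xi_Q\int F_Q+\sum_{Q\in\mathcal Q_q}\sum_{Q'}b_{QQ'}\xi_Q\xi_{Q'}.$$
Here $Q'$ runs over the cubes of all levels, and $b_{QQ'}=N^{-1}\eta_{q'}\int F_Q\varphi_{Q'}\ge0$ for $Q'\in\mathcal Q_{q'}$. Only the terms with $Q'=Q$ contribute to the mean. By Jensen's inequality and (11),
$$\mathbf ES=\frac{\eta_q}N\sum_Q\int F_Q\varphi_Q\ge\frac{\eta_q}{2N^2}\sum_Q\|w_Q\|^4\ge\frac{\eta_q}{2N}\Big(\frac{aM}{4C}\Big)^2\ge c\,\eta_qa^2M.$$
Since $\sum_{Q'}b_{QQ'}\le U/N$ for each $Q$,
$$\mathbf{Var}\,S\le\frac{U^2}N+2\sum_{Q,Q'}b_{QQ'}^2\le\frac{3U^2}N.$$
Chebyshev's inequality gives $\mathbf P\{S<\mathbf ES/2\}\le c\,q^{2r-d}(\log q)^4$.

Because $2r<d$, all failure probabilities are summable over $q$. By the Borel–Cantelli lemma, almost every choice of signs satisfies (9) and (10) for both maps $g$ and all large $q$. □

**Lemma 5** *Let $\Phi=\{f_j\}$ be a frame of $L_2(\nu)$, let $m_1,\ldots,m_M\in L_2(\nu)$, and let $\bar R=M^{-1}\sum_lR_n(m_l,\Phi,\nu)$. Put $\theta_j=(\langle m_l,f_j\rangle_\nu)_{l\le M}$. Obtain $z_j$ from $\theta_j$ by setting all components of absolute value at most $\|f_j\|_\nu/\sqrt n$ to zero. Then*
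$$\sum_j\|\theta_j-z_j\|^2\le M\bar R,\qquad\sum_j\|z_j\|_1\|f_j\|_\nu\le\Big(\sum_j\|\theta_j\|^2\Big)^{1/2}(Mn\bar R)^{1/2}.$$

**Proof.** If $z_j$ has $s_j$ nonzero components, then $M\bar R=\sum_j\|\theta_j-z_j\|^2+\sum_js_j\|f_j\|_\nu^2/n$. Now use $\|z_j\|_1\le\sqrt{s_j}\,\|\theta_j\|$ and the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** Take $\mu$ from Lemma 4. Consider one of the three cases
$$(a,s)=(1,k+1),\qquad(a,s)=(1/q,k),\qquad(a,s)=(1,1).$$
In each case let $q$ be the largest power of two with $q^{2s+d}\le n$, and let $m_l=bg_l$ with $b=cq^{-s}$. By Lemma 3 these functions belong to $\mathcal N_k$ in the first two cases and to $\mathcal B$ in the third.

Let $\nu$ be $\mu$ or $\mu_n$, let $\Phi$ be a tight frame of $L_2(\nu)$, and use the notation of Lemma 5. Put $\Gamma=\int gg^Td\nu$. Tightness gives $\sum_j\theta_j\theta_j^T=b^2\Gamma$. By (7) and the Cauchy–Schwarz inequality,
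$$\sum_j\|\theta_j\|^2\le Cb^2aM,\qquad\|z_j\|\le\|\theta_j\|\le b\,\|\Gamma\|^{1/2}\|f_j\|_\nu.\tag{12}$$
Now
$$b^2\int g^TWg\,d\nu=\sum_j\theta_j^TW\theta_j=\sum_j(\theta_j-z_j)^TW(\theta_j+z_j)+\sum_jz_j^TWz_j.$$
By (9), (12) and Lemma 5, the first sum on the right is at most
$$ca\,(M\bar R)^{1/2}(b^2aM)^{1/2},$$
and the second is at most
$$c\,(\log q)^2\sqrt{\frac aM}\;b\,\|\Gamma\|^{1/2}\,(b^2aM)^{1/2}(Mn\bar R)^{1/2}.$$
Since $n/M\le cq^{2s}$, we obtain
$$\int g^TWg\,d\nu\le c\,a^{3/2}Mq^s\,\bar R^{1/2}\Big(1+(\log q)^2\sqrt{\|\Gamma\|/a}\Big).\tag{13}$$

If $\nu=\mu$, then $\|\Gamma\|\le3Ca$ by (6). If $\nu=\mu_n$, we use the matrix Chernoff inequality (Theorem 5.1.1 in Tropp (2015)). It states that a sum $\Gamma$ of independent positive semidefinite $M\times M$ matrices, each of norm at most $B$, satisfies $\mathbf E\|\Gamma\|\le2\|\mathbf E\Gamma\|+B\log M$. Here $B=CaM/n\le C^2a$ by (7). So in both cases $\mathbf E\|\Gamma\|\le ca\log n$.

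Take expectations in (13). The left-hand side becomes $\int g^TWg\,d\mu$. By (10) and the Cauchy–Schwarz inequality,
$$q^{-r}(\log n)^{-2}a^2M\le c\,a^{3/2}Mq^s(\log n)^{5/2}(\mathbf E\bar R)^{1/2}.$$
Hence
$$\max_l\mathbf ER_n(m_l,\Phi,\nu)\ge\mathbf E\bar R\ge c\,(\log n)^{-9}\,a\,q^{-2s-2r}.$$
Since $q\le n^{1/(2s+d)}$, the three cases give the exponents $\frac{2k+2+2r}{2k+2+d}$, $\frac{2k+1+2r}{2k+d}$ and $\frac{2+2r}{2+d}$. □

### 4.4 Proof of Theorem 3

Put $v=\kappa n/\varepsilon$ and
$$N=\lceil c'v\log^4v\rceil,\qquad\tau=\frac{3\kappa N}\varepsilon,\qquad M=\lceil(\tau/\varepsilon)^2\rceil,$$
where $c'$ is a large absolute constant. Then $\log(2M)\le c\log N$. We choose the constant in $n^*$ so that $n^*\ge\tau/\varepsilon$.

*In the first part of the proof* we show the following. Let $m_1,\ldots,m_M\in\mathcal F$, let $w=(w_1,\ldots,w_M):\mathbb R^d\to[-1,1]^M$ be measurable, and let $\beta^2$ be the norm of the operator $M^{-1}\sum_lw_l\otimes w_l$ on $L_2(\mu)$. Then
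$$\frac1M\sum_l\Big(\langle w_l,m_l\rangle_\mu-\frac12\|w_l\|_\mu^2\Big)-\frac\tau2\beta^2\le\frac32\varepsilon.\tag{14}$$

Let $\nu$ be the empirical measure of $N$ independent points with distribution $\mu$, and set
$$\zeta=\sup_{\|z\|_1\le1}\big(\|z\cdot w\|_\nu^2-3\|z\cdot w\|_\mu^2\big).$$
Write $\nu-3\mu=2(\nu-\mu)-\nu-\mu$. Replace $\mu$ by an independent copy of $\nu$, using Jensen's inequality, and introduce random signs. This is the offset symmetrization of Liang, Rakhlin and Sridharan (2015). With $y_i=z\cdot w(X_i)$ it gives
$$\mathbf E\zeta\le\frac2N\,\mathbf E\sup_{\|z\|_1\le1}\Big(2\sum_i\xi_iy_i^2-\|y\|^2\Big)\le\frac2N\,\mathbf E\Lambda^2\le\frac{c\log^4N}N\le\frac\varepsilon{4\kappa n},$$
by Lemma 2 and the choice of $c'$. Since $\|z\cdot w\|_\mu^2\le M\beta^2\|z\|^2$, we have
$$\|z\cdot w\|_\nu\le\sqrt{3M}\,\beta\|z\|+\sqrt\zeta\,\|z\|_1\qquad(z\in\mathbb R^M).\tag{15}$$

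Let $\Phi$ be the frame of $L_2(\nu)$ provided by the assumption, and use the notation of Lemma 5. Then $\bar R\le\varepsilon$ and $\sum_j\|\theta_j\|^2\le\kappa M$. Let $S=\sum_jf_j\otimes f_j$ and $\tilde f_j=S^{-1}f_j$. All eigenvalues of $S$ are at least one and $\dim L_2(\nu)\le N$. Hence
$$\sum_j\langle u,\tilde f_j\rangle_\nu^2\le\|u\|_\nu^2,\qquad\sum_j\|\tilde f_j\|_\nu^2\le N,\qquad\|\tilde f_j\|_\nu\le\|f_j\|_\nu.$$
Expanding $m_l=\sum_j\langle m_l,f_j\rangle_\nu\tilde f_j$ and using (15) and Lemma 5, we get
$$\begin{aligned}\sum_l\langle w_l,m_l\rangle_\nu&=\sum_j\langle(\theta_j-z_j)\cdot w,\tilde f_j\rangle_\nu+\sum_j\langle z_j\cdot w,\tilde f_j\rangle_\nu\\&\le\frac12\sum_l\|w_l\|_\nu^2+\frac{M\varepsilon}2+M\beta\sqrt{3\kappa N}+M\sqrt{\kappa n\varepsilon\zeta}.\end{aligned}$$
The frame no longer appears in this inequality. Divide by $M$ and take expectations. Since $\beta\sqrt{3\kappa N}\le\tau\beta^2/2+\varepsilon/2$ and $\mathbf E\sqrt{\kappa n\varepsilon\zeta}\le\varepsilon/2$, we obtain (14).

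*In the second part of the proof* we construct $\Psi$. Let $\mathcal K$ be the set of positive semidefinite operators on $L_2(\mu)$ with trace at most $\tau$. It is convex and weakly compact in the space of Hilbert–Schmidt operators. For $m\in\mathcal F$ and measurable $w:\mathbb R^d\to[-1,1]$ define the weakly continuous affine function
$$\ell_{m,w}(K)=\langle w,m\rangle_\mu-\frac12\|w\|_\mu^2-\frac12\langle Kw,w\rangle_\mu.$$
We claim that some $K\in\mathcal K$ satisfies $\ell_{m,w}(K)\le2\varepsilon$ for all pairs $(m,w)$.

Suppose not. By compactness, finitely many of the open sets $\{\ell_{m,w}>2\varepsilon\}$ cover $\mathcal K$. By the minimax theorem there is a random pair $(m,w)$, taking finitely many values, with
$$2\varepsilon<\min_{K\in\mathcal K}\mathbf E\,\ell_{m,w}(K)=\mathbf E\Big(\langle w,m\rangle_\mu-\frac12\|w\|_\mu^2\Big)-\frac\tau2\|\mathbf E\,w\otimes w\|.$$
Take $M$ independent copies $(m_l,w_l)$. The expected Hilbert–Schmidt distance between $M^{-1}\sum_lw_l\otimes w_l$ and $\mathbf E\,w\otimes w$ is at most $M^{-1/2}\le\varepsilon/\tau$. So the left-hand side of (14) has expectation greater than $3\varepsilon/2$. This contradiction proves the claim.

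Fix such a $K$, with eigenvalues $\lambda_i$ and orthonormal eigenfunctions $e_i$. Set
$$\Psi(x)=\big(\sqrt{\varepsilon\lambda_i/\tau}\;e_i(x)\big)_i,$$
and $\Psi=0$ on the null set where this sequence is not in $\ell_2$. Then $\int\|\Psi\|^2d\mu\le\varepsilon$.

Given $m\in\mathcal F$, let $w$ maximize the continuous concave function $w\mapsto\ell_{m,w}(K)$ over the weakly compact set $\{|w|\le1\}$. The first-order condition is $w=T(m-Kw)$. Hence $h=Kw$ satisfies
$$\int\rho(m-h)\,d\mu+\frac12\langle Kw,w\rangle_\mu=\ell_{m,w}(K)\le2\varepsilon.$$
Moreover $h=\langle\vartheta,\Psi\rangle$ with $\vartheta_i=\sqrt{\tau\lambda_i/\varepsilon}\,\langle w,e_i\rangle_\mu$, and $\|\vartheta\|^2\le n^*\langle Kw,w\rangle_\mu$. This proves a).

*In the third part of the proof* we analyze the recursion (5). For $|u|\le1$ let $D(s,u)=\int_u^s(Tt-u)\,dt$. This function is convex in $s$, and
$$\tfrac12(Ts-u)^2\le D(s,u)\le2\rho(s-u).\tag{16}$$
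We have $h_i=\langle\vartheta^{(i)},\Psi\rangle$, where $\vartheta^{(0)}=0$ and $\vartheta^{(i)}=\vartheta^{(i-1)}+(Y_i-Th_{i-1}(X_i))\Psi(X_i)$. The increments have second moment at most $(4+\sigma^2)\varepsilon$. With $\vartheta$ and $h$ as above,
$$\mathbf E\|\vartheta^{(i+1)}-\vartheta\|^2\le\mathbf E\|\vartheta^{(i)}-\vartheta\|^2-2\,\mathbf E\int(Th_i-m)(h_i-h)\,d\mu+(4+\sigma^2)\varepsilon.$$
By convexity the integrand is at least $D(h_i,m)-D(h,m)$. Summing over $i$ and using (16) and a) gives
$$\frac1{n'}\sum_{i=0}^{n'-1}\mathbf E\int D(h_i,m)\,d\mu\le2\int\rho(m-h)\,d\mu+\frac{\|\vartheta\|^2}{2n'}+\frac{4+\sigma^2}2\,\varepsilon\le\Big(6+\frac{\sigma^2}2\Big)\varepsilon.$$
Part b) follows from the left inequality in (16) and Jensen's inequality. □

## References

[1] Adams, T. M., Nobel, A. B., 2012. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli* **18**, 1310–1319.

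[2] Alpert, B. K., 1993. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

[3] Barron, A. R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**, 930–945.

[4] Barron, A. R., 1994. Approximation and estimation bounds for artificial neural networks. *Machine Learning* **14**, 115–133.

[5] Barron, A. R., Cohen, A., Dahmen, W., DeVore, R. A., 2008. Approximation and learning by greedy algorithms. *Ann. Statist.* **36**, 64–94.

[6] Blekherman, G., Dey, S. S., Molinaro, M., Sun, S., 2022. Sparse PSD approximation of the PSD cone. *Math. Program.* **191**, 981–1004.

[7] Candès, E. J., 1999. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* **6**, 197–218.

[8] Chazelle, B., Welzl, E., 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4**, 467–489.

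[9] Delouille, V., Franke, J., von Sachs, R., 2001. Nonparametric stochastic regression with design-adapted wavelets. *Sankhya Series A* **63**, 328–366.

[10] Donoho, D. L., 1993. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**, 100–115.

[11] Donoho, D. L., 2000. Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.* **31**, 1062–1099.

[12] Donoho, D. L., Johnstone, I. M., 1994. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[13] Girardi, M., Sweldens, W., 1997. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.* **3**, 457–474.

[14] Kakade, S. M., Kalai, A. T., Kanade, V., Shamir, O., 2011. Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems* **24**.

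[15] Kamath, P., Montasser, O., Srebro, N., 2020. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *Proceedings of COLT 2020*.

[16] Kohler, M., 2003. Nonlinear orthogonal series estimates for random design regression. *J. Statist. Plann. Inference* **115**, 491–520.

[17] Kohler, M., 2008. Multivariate orthogonal series estimates for random design regression. *J. Statist. Plann. Inference* **138**, 3217–3237.

[18] Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: localization through offset Rademacher complexity. *Proceedings of COLT 2015*.

[19] Linial, N., Shraibman, A., 2009. Learning complexity vs communication complexity. *Combin. Probab. Comput.* **18**, 227–245.

[20] Matoušek, J., 1996. Improved upper bounds for approximation by zonotopes. *Acta Math.* **177**, 55–73.

[21] Matoušek, J., 1999. *Geometric Discrepancy.* Springer, Berlin.

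[22] Parhi, R., Nowak, R. D., 2023. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* **69**, 1125–1140.

[23] Rahm, R., Sawyer, E. T., Wick, B. D., 2021. Weighted Alpert wavelets. *J. Fourier Anal. Appl.* **27**. arXiv:1808.01223.

[24] Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61**, 1025–1045.

[25] Schmidt-Hieber, J., 2020. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.

[26] Siegel, J. W., 2023. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[27] Siegel, J. W., Xu, J., 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24**, 481–537.

[28] Tropp, J. A., 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.
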